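# Exact manifold-regression from MEG/EEG covariances after subject-specific rank reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In magnetoencephalography and electroencephalography (M/EEG), artefact removal projects the signals of each subject onto a different subspace. Sabbagh et al. proved that a target which is linear in the log-powers of the sources is linear in the Riemannian tangent space, provided the covariance matrices have full rank. We determine how far the rank can drop. Consider $P$ sensors, $Q\ge2$ sources and a generic projection of rank $R$ for each subject. An exactly linearizing vectorization can be learned from finitely many unlabelled covariances if and only if
$$R\ge P-Q+2\quad\text{and}\quad \tfrac12R(R+1)>Q+\tfrac12(P-Q)(P-Q+1).$$
The projections may be statistically dependent on the signals. We determine the number of subjects needed to identify the model within a factor $7.5$. When at most $(Q-2)/8$ dimensions are removed, the vectorization can be learned by linear algebra alone, and twelve subjects suffice when at most $Q/24$ are removed. We also show that neither a common projection nor the Wasserstein vectorization is exact at any rank below $P$.

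## 1 Introduction

M/EEG recordings are often summarized by their between-sensor covariance matrices, which are mapped to a tangent space and passed to a linear model. Sabbagh, Ablin, Varoquaux, Gramfort and Engemann justified this practice [1, Prop. 2; 2]. Under linear mixing, the tangent vectors of the affine-invariant metric depend linearly on the log-powers of the sources. Their argument needs invertible matrices, whereas standard cleaning methods lower the rank in a way that varies between subjects [3, 4]. For that case they proposed a common projection and a Wasserstein vectorization, without a consistency guarantee.

Later analyses of this model also assume full rank. Kobler et al. [5] recover source patterns from the regression weights, and treat rank deficiency by a common projection. Alignment methods [6, 7] allow the mixing to vary between domains, but keep it invertible. Missing channels have been handled by averaging partially observed matrices [8] and by expectation-maximization [9]. We know of no result giving exact linearity when the range of the covariance depends on the subject.

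Here we extend the consistency result of [1] to this setting. We learn the linear space that contains the unprojected covariances, restore each subject within it, and then vectorize. Proposition 3 is the main result, Proposition 4 shows that its rank condition is necessary, and Proposition 5 gives a closed form.

Several ideas come from other fields. Tachella et al. [10] identify signal models from generic linear operators. Our operators $X\mapsto\Pi X\Pi$ are far from generic, and counting equations gives the wrong threshold for them. The Jacobian criterion for identifiability is standard [11], and passing from finitely many solutions to one by adding data is familiar in matrix completion [12]. Our reduction of a Jacobian to a covering problem is in the spirit of Draisma [13]. The closed form builds on Strassen's commutator argument [14]. Koiran [15] used that argument to recover commuting matrices from their compressions to one common subspace. In our problem the subspaces differ and the noise blocks do not commute.

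**Notations.** $\mathcal S_P$ is the space of symmetric $P\times P$ matrices, $e_a$ is a coordinate vector, and $M^+$ is the pseudo-inverse of $M$. $\mathrm{Upper}(M)$ lists the upper triangle of $M$, with weight $\sqrt2$ off the diagonal. "Almost every" (a.e.) refers to Lebesgue measure for matrices and to the rotation-invariant measure for projectors. A statement about a.e. training set therefore holds with probability one under any joint law with a density, with no independence assumption.

**Background and generative model.** Let $2\le Q<P$ and $m=P-Q$. We call the indices $1,\dots,Q$ *sources* and the others *noise indices*. Let $\mathcal E\subset\mathcal S_P$ be the space of block-diagonal matrices with a diagonal $Q\times Q$ block and an arbitrary $m\times m$ block, and let $\mathcal E^{++}$ be its positive definite part. As in [1], subject $i$ has covariance and target
$$\Gamma_i=AE_iA^\top,\qquad y_i=\sum_{j=1}^Q\alpha_j\log p_{ij},\tag{1}$$
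where $A$ is unknown and invertible, $E_i\in\mathcal E^{++}$ and $p_{ij}=(E_i)_{jj}$. We observe only
$$C_i=\Pi_i\Gamma_i\Pi_i,\qquad i=1,\dots,N,\tag{2}$$
where $\Pi_i$ is an orthogonal projector of rank $R=P-d$. It can be read off from the range of $C_i$.

A known non-orthogonal cleaning matrix reduces to (2) after applying its pseudo-inverse. Subjects of rank larger than $R$ reduce to (2) after a further uniformly random projection.

## 2 Theoretical background on projected covariances

### 2.1 The geometric vectorization at full rank

Let $\overline\Gamma$ be the affine-invariant mean of $\Gamma_1,\dots,\Gamma_N$, and put
$$\mathcal P_{\overline\Gamma}(\Gamma)=\mathrm{Upper}\big(\log(\overline\Gamma^{-1/2}\Gamma\,\overline\Gamma^{-1/2})\big).$$
We recall the result to be extended, together with its proof.

**Proposition 1 (Full rank [1]).** *There are $\beta_0,\beta$ such that $\sum_j\alpha_j\log E_{jj}=\beta_0+\beta^\top\mathcal P_{\overline\Gamma}(AEA^\top)$ for all $E\in\mathcal E^{++}$.*

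*Proof.* The mean commutes with congruences, so $\overline\Gamma=A\overline EA^\top$, where $\overline E$ is the mean of the $E_i$. Changing the sign of a source coordinate fixes every $E_i$, hence also $\overline E$. Thus $\overline E\in\mathcal E^{++}$. The matrix $O=\overline\Gamma^{-1/2}A\overline E^{1/2}$ is orthogonal, and
$$O^\top\log(\overline\Gamma^{-1/2}AEA^\top\overline\Gamma^{-1/2})\,O=\log(\overline E^{-1/2}E\,\overline E^{-1/2}).$$
For $j\le Q$, the $j$-th diagonal entry on the right is $\log E_{jj}-\log\overline E_{jj}$. ∎

### 2.2 What a projection preserves

We call $\mathcal L_A=A\mathcal EA^\top$ a *model space*. Three integers govern the problem:
$$\ell=Q+\tfrac12m(m+1),\qquad c=\tfrac12Q(2m+Q-1),\qquad \sigma=\tfrac12R(R+1)-\ell .$$
They are the dimension of $\mathcal L_A$, its codimension in $\mathcal S_P$, and the surplus of equations over unknowns for one subject.

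We use two facts throughout. First, if the columns of $G\in\mathbb R^{P\times R}$ span the range of $\Pi$, then $\Pi X\Pi$ and $G^\top XG$ determine each other. Replacing $G$ by $A^\top G$ preserves null sets and reduces to $A=I_P$. Second, if a matrix depends rationally on parameters and has rank at least $r$ at one point, then it has rank at least $r$ almost everywhere.

**Lemma 1.** *For a.e. $\Pi$, the space $\Pi\mathcal L_A\Pi$ has dimension $\min(\ell,R(R+1)/2)$. If $\sigma<0$, this dimension is still reached when any one source is left out.*

*Proof.* Take $A=I_P$ and let $g_a^\top$ be the rows of $G$. Choose the noise rows to span a space of dimension $\min(m,R)$. The noise block then contributes all symmetric matrices with range in that space. Source $j$ contributes $g_jg_j^\top$. Rank-one matrices span $\mathcal S_R$, so each $g_j$ can be chosen to add a dimension until $\mathcal S_R$ is filled. ∎

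The two treatments of rank deficiency in [1] use a fitted matrix $W\in\mathbb R^{P\times R}$ of rank $R$. The first applies the geometric vectorization to $W^\top CW$. The second is the Wasserstein vectorization at $WW^\top$, which lists the entries of $CW(W^\top CW)^{-1/2}-W$. The next result covers both, whether they are followed by a linear model or by a Gaussian kernel method.

**Proposition 2 (Common projection and Wasserstein vectorization).** *Let $R<P$ and $\alpha\ne0$. Let $F$ be real-analytic on the set of positive semidefinite $C$ of rank $R$ with $W^\top CW\succ0$. Then $F(\Pi AEA^\top\Pi)\neq y$ for a.e. $(\Pi,E)$.*

Appendix 6.1 contains the proof.

## 3 Manifold-regression models for rank-reduced M/EEG

### 3.1 Consistency of linear regression after restoration

A model space *fits* the training set if, for each $i$, it contains a positive definite $X_i$ with $\Pi_iX_i\Pi_i=C_i$. Given $Q$, the following pipeline uses no labels.

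1. Find a model space $\widehat{\mathcal L}$ that fits the training set.
2. For a covariance $C$ with range projector $\Pi$, let $\mathcal R(C)$ be the solution $X\in\widehat{\mathcal L}$ of the linear equation $\Pi X\Pi=C$.
3. Set $v(C)=\mathcal P_{\overline\Gamma}(\mathcal R(C))$, where $\overline\Gamma$ is now the mean of the $\mathcal R(C_i)$.

At full rank $\mathcal R(C)=C$, and $v$ is the geometric vectorization of [1].

**Proposition 3 (Restored geometric vectorization).** *Assume*
$$d\le Q-2\quad\text{and}\quad\sigma\ge1,\tag{3}$$
*and*
$$N\ \ge\ \frac{2c}{\sigma}+\frac{12c}{\sigma+d}+1.\tag{4}$$
*Then, for every invertible $A$ and a.e. training set, $\mathcal L_A$ is the only model space that fits, and $\mathcal R(C_i)=\Gamma_i$ for all $i$. For every $\alpha$ there are $\beta_0,\beta$ such that*
$$y=\beta_0+\beta^\top v(C).$$
*This identity holds for all training subjects. It also holds for every new $E\in\mathcal E^{++}$ observed through a.e. projector of any rank $R'$ with $R'(R'+1)/2\ge\ell$.*

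The proof is in Appendix 6.2. Since the $\Gamma_i$ themselves are recovered, the Euclidean and Wasserstein consistency results [1, Props. 1 and 3] extend in the same way, under their own assumptions.

**Proposition 4 (Sharpness).**

*(a) Let $\sigma<0$ and $\alpha\neq0$. Every measurable function of $C$, even one that depends on $A$ and $\alpha$, differs from $y$ for a.e. $(\Pi,E)$.*

*(b) Let $\sigma\ge0$ and suppose that (3) fails. Let the $(\Pi_i,E_i)$ be i.i.d. with a fixed density. Fix $N$, $n$, and a measurable rule that builds from $C_1,\dots,C_N$ a feature map $\phi$ with values in $\mathbb R^n$. For each $\delta>0$ there is an $A$ such that, with probability at least $1-\delta$, no affine function of $\phi(C)$ equals $\log E_{11}$ for a.e. $(\Pi,E)$.*

*(c) Let $\sigma\ge1$ and $N<2c/\sigma$. For every $A$ and a.e. training set, infinitely many model spaces fit.*

The proof is in Appendix 6.3. Parts (a) and (b) show that (3) is necessary for any label-free vectorization, Riemannian or not. Since $\sigma\le c$, the bound (4) is at most $7.5$ times the bound in (c).

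The condition $d\le Q-2$ cannot be seen by counting equations. At $d=Q-1$ the surplus $\sigma$ can be large, yet none of the surplus equations tests whether the sources are uncorrelated.

### 3.2 Learning the model space in closed form

In general, step 1 requires solving polynomial equations. For moderate $d$, linear equations suffice and $Q$ need not be known.

Form $\lfloor N/4\rfloor$ disjoint groups of four subjects. Within a group, number the subjects $1,\dots,4$ and set $K_i=C_i^+$. Find all $\xi=(\xi_1,\dots,\xi_4)\in(\mathbb R^P)^4$ with
$$K_2\xi_1=K_1\xi_2,\quad K_2\xi_3=K_1\xi_4,\quad K_4\xi_1=K_3\xi_3,\quad K_4\xi_2=K_3\xi_4 .\tag{5}$$
Let $\mathcal U$ be the span of the vectors $\xi_1$ over all solutions of all groups. Let $\widehat{\mathcal L}$ consist of the $Z\in\mathcal S_P$ such that, for each group and any two of its solutions $\xi,\xi'$,
$$ZK_2\xi_1\in\mathcal U,\qquad (K_2\xi_1)^\top Z\,(K_2\xi_3')=(K_2\xi_3)^\top Z\,(K_2\xi_1').\tag{6}$$
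It is enough to impose (6) on bases, so the number of arithmetic operations is polynomial in $P$ and $N$.

**Proposition 5 (Closed form).** *Assume $8d\le Q-2$ and $N\ge18\,Q^2/(Q-8d)^2$. For every invertible $A$ and a.e. training set, $\widehat{\mathcal L}=\mathcal L_A$, and the restoration and linearity statements of Proposition 3 hold. If also $24d\le Q$, then $N\ge12$ suffices.*

The proof is in Appendix 6.4. At full rank, (5) says that $\Gamma_1\Gamma_2^{-1}$ and $\Gamma_3\Gamma_4^{-1}$ commute on $\xi_1$, which singles out the source patterns. Each removed dimension destroys only two dimensions of solutions. By Proposition 4(a), no method tolerates $d\ge Q$, so the admissible loss of rank has the optimal order.

## 4 Examples

The table evaluates the bounds for $P=102$, the number of sensors used in [1]. Its entries come from the formulas above, and we report no experiments.

| $Q$ | Least $R$ with $\sigma\ge0$ | Least $R$ satisfying (3) | Necessary / sufficient $N$ at the latter rank | Least $R$ in Proposition 5 |
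|---|---|---|---|---|
| 10 | 93 | 94 | 11 / 75 | 101 |
| 50 | 53 | 54 | 135 / 573 | 96 |
| 101 | 14 | 14 | 3434 / 4115 | 90 |

Proposition 1 requires $R=102$ in every row. In the last row all components are uncorrelated, and a rank of about $\sqrt{2P}$ suffices. Far fewer subjects are needed away from the threshold. At $R=70$, the bound (4) gives 51 subjects for $Q=50$ and 31 for $Q=101$.

## 5 Discussion

Exact linearity in the tangent space survives subject-specific rank reduction precisely under condition (3). The mixing matrix is arbitrary, and the noise block is as unconstrained as in [1].

The results have three limitations. First, they concern generic data. Some such restriction is unavoidable, because a projector that annihilates a source pattern erases its power. Second, like Proposition 1, they concern exact covariances, and we give no bounds for finite recordings. Third, Proposition 3 comes with no polynomial-time algorithm outside the range of Proposition 5. We leave open whether one exists for every $d$ allowed by (3).

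## References

[1] D. Sabbagh, P. Ablin, G. Varoquaux, A. Gramfort, D. A. Engemann. Manifold-regression to predict from MEG/EEG brain signals without source modeling. *NeurIPS*, 2019.

[2] D. Sabbagh, P. Ablin, G. Varoquaux, A. Gramfort, D. A. Engemann. Predictive regression modeling with MEG/EEG: from source power to signals and cognitive states. *NeuroImage*, 2020.

[3] M. A. Uusitalo, R. J. Ilmoniemi. Signal-space projection method for separating MEG or EEG into components. *Med. Biol. Eng. Comput.*, 1997.

[4] S. Taulu, M. Kajola. Presentation of electromagnetic multichannel data: the signal space separation method. *J. Appl. Phys.*, 2005.

[5] R. J. Kobler et al. On the interpretation of linear Riemannian tangent space model parameters in M/EEG. *IEEE EMBC*, 2021.

[6] A. Mellot et al. Harmonizing and aligning M/EEG datasets with covariance-based techniques to enhance predictive regression modeling. *Imaging Neuroscience*, 2023.

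[7] S. Li et al. SPDAlign: interpretable Riemannian alignment for EEG forward modeling shifts. arXiv:2610.06315, 2026.

[8] F. Yger, S. Chevallier, Q. Barthélemy, S. Sra. Geodesically-convex optimization for averaging partially observed covariance matrices. *ACML*, 2020.

[9] A. Hippert-Ferrer, A. Mian, F. Bouchard, F. Pascal. Riemannian classification of EEG signals with missing values. *EUSIPCO*, 2022.

[10] J. Tachella, D. Chen, M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. arXiv:2203.12513, 2022.

[11] P. Breiding, F. Gesmundo, M. Michałek, N. Vannieuwenhoven. Algebraic compressed sensing. arXiv:2108.13208, 2021.

[12] D. L. Pimentel-Alarcón, N. Boston, R. D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596, 2015.

[13] J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 2008.

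[14] V. Strassen. Rank and optimal computation of generic tensors. *Linear Algebra Appl.*, 1983.

[15] P. Koiran. On the uniqueness and computation of commuting extensions. *Linear Algebra Appl.*, 2024.

[16] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## 6 Appendix

### 6.1 Proof of Proposition 2

We have $W^\top CW\succ0$ exactly when $\ker\Pi$ is a complement of $\mathrm{range}(W)$. These complements are parametrized by an affine space, so they form a connected open set $\Omega$ of full measure. The function $F-y$ is real-analytic on $\Omega\times\mathcal E^{++}$. Its zero set is therefore null unless it vanishes identically.

Let $a_1,\dots,a_P$ be the columns of $A$, and pick $j$ with $\alpha_j\ne0$. Since $R<P$, there are $l\ne j$ and $t\in\{0,1\}$ with $a_j+ta_l\notin\mathrm{range}(W)$. Choose $\Pi\in\Omega$ whose kernel contains this vector, so that $\Pi a_j=-t\Pi a_l$.

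Along $E(s)=I_P+s(e_je_j^\top-te_le_l^\top)$, $|s|<1$, the observation $C$ is constant. The target is $\alpha_j\log(1+s)+\alpha_l\log(1-ts)$, with $\alpha_l=0$ if $l>Q$. This is not constant, so $F-y$ does not vanish identically. ∎

### 6.2 Proof of Proposition 3

Put $k=Q-d=R-m\ge2$. Then
$$\sigma+d=\tfrac12k(k-1)+km=\tfrac12k(2m+k-1).\tag{7}$$
An *edge* is an unordered pair of distinct indices, at least one of which is a source. There are $c$ edges, and a symmetric matrix lies in $\mathcal E$ exactly when it vanishes on all of them.

A set $T$ of edges is *admissible* if $|T|\le\sigma$ and there are disjoint sets $I$ of $k$ sources and $F$ of $m$ indices such that:

- every edge of $T$ lies in $I\cup F$ and meets $I$;
- no source in $F$ is joined in $T$ to all of $I$.

One subject can test all the edges of an admissible set, in the following sense.

**Lemma 2.** *Let $T$ be admissible. There are matrices $G_\varepsilon\in\mathbb R^{P\times R}$ of rank $R$ and numbers $\omega_\varepsilon\to0$ such that, for small $\varepsilon>0$, the map $X\mapsto G_\varepsilon^\top XG_\varepsilon$ is injective on $\mathcal E$, and for all $X\in\mathcal S_P$,*
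$$G_\varepsilon^\top XG_\varepsilon\in G_\varepsilon^\top\mathcal EG_\varepsilon\ \Longrightarrow\ |X_{ab}|\le\omega_\varepsilon\|X\|_F\ \text{ for all }\{a,b\}\in T .$$

*Proof.* Call an edge *spare* if it lies in $I\cup F$, meets $I$ and is not in $T$. By (7) there are at least $d$ spare edges. Assign distinct spare edges to the $d$ sources outside $I$ as follows. Each source $j\in F$ receives a spare edge $\{j,i(j)\}$ with $i(j)\in I$, which exists by admissibility. Each remaining source $j$ receives any unused spare edge $\{a(j),b(j)\}$.

Identify $\mathbb R^R$ with $\mathbb R^{I\cup F}$. Put $f_j=e_j+\varepsilon e_{i(j)}$ for sources $j\in F$, and $f_a=e_a$ for noise indices $a\in F$. Define the rows of $G_\varepsilon$ as follows.

- An index $a\in I\cup F$ has row $e_a$.
- The noise indices outside $F$ are as many as the sources $j\in F$. They receive the rows $\varepsilon f_j$, one each.
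- A source $j\notin I\cup F$ has row $\varepsilon z_j$, where $z_j=e_{a(j)}+e_{b(j)}$.

The noise rows span the same space as the $f_a$, $a\in F$. Hence $G_\varepsilon^\top\mathcal EG_\varepsilon$ is spanned by the following $\ell$ matrices:

- $f_af_b^\top+f_bf_a^\top$, for $a\le b$ in $F$;
- $e_je_j^\top$, for $j\in I$;
- $\varepsilon^{-1}(f_jf_j^\top-e_je_j^\top)$, for sources $j\in F$;
- $z_jz_j^\top$, for sources $j\notin I\cup F$.

As $\varepsilon\to0$, the third kind tends to $e_je_{i(j)}^\top+e_{i(j)}e_j^\top$. The limits form a basis of the space $\mathcal W$ of symmetric matrices supported on $F\times F$, the diagonal and the $d$ assigned edges. So, for small $\varepsilon$, the space $G_\varepsilon^\top\mathcal EG_\varepsilon$ has dimension $\ell$, and it converges to $\mathcal W$.

Meanwhile the linear map $X\mapsto G_\varepsilon^\top XG_\varepsilon$ converges to the extraction of the principal submatrix on $I\cup F$. Matrices in $\mathcal W$ vanish on $T$, which gives the implication. ∎

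**Lemma 3.** *The edges can be covered by $n\le c/\sigma+6c/(\sigma+d)$ admissible sets.*

*Proof.* Let $h=\lfloor k/2\rfloor$, so that $1\le h<k$. Cover the sources by $\lceil Q/h\rceil$ sets $J$ of $h$ sources. For each $J$, cover the other indices by $\lceil(P-h)/(R-h)\rceil$ sets $J'$ of size $R-h$, disjoint from $J$.

Each $J'$ contains at least $k-h$ sources, so $J\cup J'$ splits as $I\cup F$ with $J\subsetneq I$. Any set of at most $\sigma$ edges that lie in $J\cup J'$ and meet $J$ is admissible, since an index in $F$ is then joined only to $J$.

Assign each edge to one such pair $(J,J')$, and cut the edges of each pair into as few sets of size at most $\sigma$ as possible. This gives at most $c/\sigma$ sets, plus one for each pair. From $k\le Q$ and $3h-k\ge h-1$ we get
$$\lceil Q/h\rceil\le(Q+h-1)/h\le3Q/k.\tag{8}$$
From $R-h\ge m+k/2$ we get
$$\Big\lceil\frac{P-h}{R-h}\Big\rceil\le2+\frac{2d}{2m+k}\le2\,\frac{2m+Q-1}{2m+k-1}.$$
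By (7), the number of pairs is at most $6c/(\sigma+d)$. ∎

By (4) we have $N\ge2n+1$. We show that $2n$ subjects leave finitely many candidates, and that one more subject removes the wrong ones.

**Step 1: the differential.** Consider the polynomial map
$$\Psi\big(A,(G_i,E_i)_{i\le2n}\big)=\big(G_i,\ G_i^\top AE_iA^\top G_i\big)_{i\le2n},$$
defined for $A$ invertible, $G_i$ of rank $R$ and $E_i\in\mathcal E^{++}$. Let $\mathcal H$ be the group of invertible block-diagonal matrices whose source block is diagonal. Its dimension is $Q+m^2=P^2-2c$. It acts freely by $A\mapsto AH$, $E_i\mapsto H^{-1}E_iH^{-\top}$, and this action preserves $\Psi$. So $\dim\ker d\Psi\ge\dim\mathcal H$ everywhere.

We exhibit a point of equality. Take $A=I_P$. For each set of Lemma 3, take two subjects with the matrix $G_\varepsilon$ of Lemma 2, one with $E=I_P$ and one with $E=\Lambda=\mathrm{diag}(1,\dots,P)$. A vector $(B,\delta G_i,\delta E_i)$ in $\ker d\Psi$ satisfies $\delta G_i=0$ and
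$$G_i^\top(BE_i+E_iB^\top+\delta E_i)G_i=0 .$$
After subtracting a tangent vector to the $\mathcal H$-orbit, we may assume that $B_{ab}=0$ unless $\{a,b\}$ is an edge. On every edge, Lemma 2 gives
$$|B_{ab}+B_{ba}|+|b\,B_{ab}+a\,B_{ba}|\le o(1)\,\|B\|_F\qquad(\varepsilon\to0),$$
uniformly in $B$. Since $a\ne b$, this forces $B=0$ for small $\varepsilon$. Injectivity on $\mathcal E$ then gives $\delta E_i=0$.

**Step 2: finitely many candidates.** We use two standard facts [16]. A semialgebraic set has finitely many connected components. If the differential of a polynomial map has rank below $r$ throughout a semialgebraic set, then the image of that set has dimension below $r$.

Let $r$ be the maximal rank of $d\Psi$, and let $\mathcal Z$ be the set where the rank is smaller. Then $\dim\Psi(\mathcal Z)<r$, whereas every nonempty open ball in the domain has an image of dimension $r$. So the semialgebraic set $\Psi^{-1}(\Psi(\mathcal Z))$ has empty interior and is null.

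For a parameter outside this set, $d\Psi$ has rank $r$ along the whole fibre. By Step 1 and the constant rank theorem, the fibre is a manifold of dimension $\dim\mathcal H$. The $\mathcal H$-orbits are open in it, so each connected component lies in one orbit. Since $\mathcal L_{AH}=\mathcal L_A$, only finitely many model spaces fit the $2n$ subjects.

This conclusion is invariant under $(A,G_i)\mapsto(MA,M^{-\top}G_i)$. By Fubini's theorem, it holds for every $A$ and a.e. $(G_i,E_i)_i$.

**Step 3: one more subject.** Let $X\notin\mathcal E$. It is nonzero on some edge. By Lemmas 2 and 3, there is a $G$ for which compression is injective on $\mathcal E+\mathbb RX$. This is a rank condition, so it holds for a.e. $G$. Changing coordinates, we obtain for every model space $\mathcal L'$ and every $X\notin\mathcal L'$:
$$\Pi X\Pi\notin\Pi\mathcal L'\Pi\quad\text{for a.e. }\Pi.\tag{9}$$

Let $\mathcal L'\ne\mathcal L_A$ be one of the candidates from Step 2. Both spaces have dimension $\ell$, so $\Gamma_{2n+1}\notin\mathcal L'$ for a.e. $E_{2n+1}$. By (9), $\mathcal L'$ fails to fit subject $2n+1$ for a.e. $\Pi_{2n+1}$. Fubini's theorem shows that only $\mathcal L_A$ fits a.e. training set.

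Finally, Lemma 1 shows that compression is injective on $\mathcal L_A$ for a.e. projector of rank $R'$ with $R'(R'+1)/2\ge\ell$. For such projectors, $\mathcal R(\Pi\Gamma\Pi)=\Gamma$ for every positive definite $\Gamma\in\mathcal L_A$. Proposition 1 gives the linearity. ∎

### 6.3 Proof of Proposition 4

**(a)** Pick $j$ with $\alpha_j\ne0$. By Lemma 1, for a.e. $\Pi$ there is $Z\in\mathcal E$ with $Z_{jj}=1$ and $\Pi AZA^\top\Pi=0$. Along a line $E+sZ$ the observation is constant, while
$$\frac{dy}{ds}=\sum_{l\le Q}\frac{\alpha_lZ_{ll}}{E_{ll}+sZ_{ll}} .$$
On a.e. such line, the nonzero terms have distinct poles. Then $y$ is analytic and nonconstant, so it takes any given value only on a null subset of the line. Fubini's theorem concludes.

**(b)** Since $\sigma\ge0$ implies $R>m$, we have $\sigma=0$ or $R=m+1$. Let $\mathcal B=\mathcal S_Q\oplus\mathcal S_m\supset\mathcal E$. We claim that $\Pi\mathcal B\Pi=\Pi\mathcal E\Pi$ for a.e. $\Pi$. By Lemma 1, it suffices to prove $\dim G^\top\mathcal BG\le\ell$.

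This is clear if $\sigma=0$. If $R=m+1$, the noise rows of a.e. $G$ span a hyperplane, with normal $\nu$ say. On $G^\top\mathcal BG$, the map $Y\mapsto Y\nu$ takes values in the span of the $Q$ source rows. Its kernel has dimension at most $m(m+1)/2$. The claim follows.

Let $A_\theta=I_P+\theta e_1e_2^\top$, so that $\mathcal L_{A_\theta}\subset\mathcal B$. For a.e. $\Pi$ and all sufficiently small $\theta$, the map
$$T_\theta:\mathcal E\to\Pi\mathcal B\Pi,\qquad E\mapsto\Pi A_\theta EA_\theta^\top\Pi$$
is an isomorphism, and it tends to $T_0$ as $\theta\to0$. Linear changes of variables act continuously on $L^1$. By dominated convergence over $\Pi$, the law $\mathbb P_\theta$ of the training set under $A_\theta$ therefore tends to $\mathbb P_0$ in total variation.

Choose $\theta_0>0$ and a set $\Omega$ of projectors of positive measure such that, for $\Pi\in\Omega$ and $|\theta|<\theta_0$, the map $T_\theta$ is an isomorphism and $T_0(I_P)\in T_\theta(\mathcal E^{++})$. Say that $\phi$ *works for* $\theta$ if, under $A_\theta$, some affine function of $\phi(C)$ equals $\log E_{11}$ almost everywhere. We show that a given $\phi$ works for at most $2n+2$ values in $(-\theta_0,\theta_0)$.

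Suppose it works for $2n+3$ values. By Fubini's theorem, fix $\Pi\in\Omega$ at which all these identities hold for a.e. $E$. Define the linear forms $\lambda_\theta(C)=(T_\theta^{-1}C)_{11}$ on $\Pi\mathcal B\Pi$. Near $T_0(I_P)$, each of the functions $\log\lambda_\theta$ agrees a.e. with an element of $\mathrm{span}(1,\phi_1,\dots,\phi_n)$. Moreover,
$$\lambda_\theta(\Pi e_1e_1^\top\Pi)=1,\qquad\lambda_\theta\big(\Pi(e_2+\theta e_1)(e_2+\theta e_1)^\top\Pi\big)=0 .$$
By the first equation, proportional forms among these are equal. For a fixed form, the second is a monic quadratic equation in $\theta$. So at least $n+2$ of the forms are pairwise non-proportional. Their logarithms are linearly independent, because their differentials are rational and have poles on distinct hyperplanes. This is a contradiction.

Now take $M$ distinct values of $\theta$ in $(-\theta_0,\theta_0)$, with $(2n+2)/M\le\delta/2$, so small that each $\mathbb P_\theta$ is within $\delta/2$ of $\mathbb P_0$. For one of them, the $\mathbb P_0$-probability that $\phi$ works for $\theta$ is at most $\delta/2$. Its $\mathbb P_\theta$-probability is then at most $\delta$.

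**(c)** Define $\Psi$ as in Appendix 6.2, with $N$ subjects. At a.e. parameter, $d\Psi$ has locally constant rank and all the compressions are injective on $\mathcal L_A$. Comparing the dimensions of the domain and the target, the fibre there has local dimension at least $P^2-N\sigma>P^2-2c$. By injectivity, a nearby point of the fibre is determined by its mixing matrix.

The mixing matrices with a given model space form a coset of the stabilizer of $\mathcal E$. If $B$ is in the Lie algebra of this stabilizer, then $B+B^\top$ and $B\Lambda+\Lambda B^\top$ lie in $\mathcal E$. So $B_{ab}=B_{ba}=0$ on every edge, and the cosets have dimension at most $P^2-2c$. Finitely many of them cannot account for the fibre. As in Step 2, the conclusion passes from a.e. $A$ to every $A$. ∎

### 6.4 Proof of Proposition 5

We have $C_i^+=G_i(G_i^\top\Gamma_iG_i)^{-1}G_i^\top$. Replacing $G_i$ by $A^\top G_i$ and $\Gamma_i$ by $E_i$ turns $K_i$ into $A^\top K_iA$. Equations (5) and (6) are preserved if we also replace $\xi_a$ by $A^{-1}\xi_a$ and $Z$ by $A^{-1}ZA^{-\top}$. So we may take $A=I_P$.

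Put $q=Q-8d\ge2$. If $m=1$, we count the last index as a source. This leaves $\mathcal E$ unchanged, raises $Q$ and $q$ by one, and preserves the hypotheses. Thus either there is no noise block or $m\ge2$. We write $\mathbb R^Q$ for the span of the source coordinates.

**Step 1: clean solutions.** Let $X=E_1E_2^{-1}$ and $Y=E_3E_4^{-1}$. Both are diagonal on $\mathbb R^Q$. For $t\in\mathbb R^Q$, the vector
$$\xi(t)=(t,\ Xt,\ Yt,\ XYt)$$
therefore solves (5) with $E_i^{-1}$ in place of $K_i$.

Since $K_iE_iG_i=G_i$, the matrix $K_i-E_i^{-1}$ has rank at most $d$. System (5) contains eight products $K_i\xi_a$. Requiring each of them to equal $E_i^{-1}\xi_a$ imposes at most $8d$ linear conditions on $t$. We call the resulting solutions of (5) *clean*. They form a space of dimension at least $q$.

**Step 2: a group with no other solutions.** Let $I$ be any set of $q$ sources. Split the other sources into $4d$ pairs, and give $d$ pairs to each subject. Let $\ker\Pi_i$ be spanned by the vectors $e_a+e_b$ for the pairs $\{a,b\}$ of subject $i$. Choose the powers so that the source entries of $X$ are distinct, and likewise those of $Y$.

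The $K_i$ are block diagonal with respect to the singletons of $I$, the pairs and the noise block. On a pair of subject $i$,
$$K_i=\frac{(e_a-e_b)(e_a-e_b)^\top}{p_{ia}+p_{ib}},$$
and on every other block $K_i=E_i^{-1}$. So (5) splits over the blocks. On a block where $K_1$ and $K_3$ are invertible, it expresses $\xi_2,\xi_3,\xi_4$ in terms of $\xi_1$ and reduces to the commutator equation
$$[K_1^{-1}K_2,\ K_3^{-1}K_4]\,\xi_1=0 .$$

*On a singleton*, the commutator vanishes.

*On a pair*, we may assume that the pair belongs to subject 2. Indeed, up to a permutation of the unknowns, (5) is invariant under exchanging subjects $1$ and $2$, and under exchanging $(1,2)$ with $(3,4)$. Then $K_1^{-1}K_2$ has two nonzero off-diagonal entries, and $K_3^{-1}K_4$ is diagonal with distinct entries. Their commutator is antidiagonal and invertible.

*On the noise block*, the determinant of the commutator of two $m\times m$ matrices is a nonzero polynomial. To see this, take a diagonal matrix with distinct entries and a cyclic permutation matrix. The matrices $MDM^{-1}=(MDM^\top)(MM^\top)^{-1}$, with $D$ diagonal and having distinct positive entries, form an open set. So there are positive definite noise blocks for which the commutator is invertible.

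For this group, the solutions are exactly the $\xi(t)$ with $t$ supported on $I$. Hence (5) has rank $4P-q$ at this point, and by Step 1 its rank is never larger. It follows that, for a.e. group, the solution space has dimension $q$ and every solution is clean.

**Step 3: combining the groups.** Choose one set $I$ for each group, so that every pair of sources lies in one of these sets. This is possible for the following reason. As in (8), the sources can be covered by $g\le3Q/q$ sets of size $\lfloor q/2\rfloor$. The unions of two of these, enlarged to size $q$, require $4\binom g2\le18Q^2/q^2$ subjects. If $24d\le Q$, three sets $I$ with pairwise disjoint complements suffice, which requires twelve subjects.

For clean solutions $\xi(t)$ and $\xi(t')$, put $s=E_2^{-1}t$ and $s'=E_2^{-1}t'$. The vectors $\xi_1=t$ and $K_2\xi_1=s$ lie in $\mathbb R^Q$, and the second equation of (6) reads
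$$\sum_{a,b\le Q}Z_{ab}\,s_as'_b\,(Y_{bb}-Y_{aa})=0 .\tag{10}$$
It involves only the off-diagonal source entries of $Z$.

Give each group the configuration of Step 2 for its set $I$. The vectors $\xi_1$ then have rank $Q$, and so do the vectors $K_2\xi_1$. Taking $t=e_a$ and $t'=e_b$ shows that the equations (10) have rank $Q(Q-1)/2$.

By Cramer's rule, each solution space has a basis that is rational in the $(G_i,E_i)$ and defined at this configuration. The three ranks are therefore at least as large for a.e. training set. Since all solutions are then clean, $\mathcal U=\mathbb R^Q$, the vectors $K_2\xi_1$ span $\mathbb R^Q$, and (10) is equivalent to the vanishing of the off-diagonal source entries of $Z$.

Thus (6) says exactly that $Z$ preserves $\mathbb R^Q$ and is diagonal on it. This means $\widehat{\mathcal L}=\mathcal E$.

Finally, for the original values of $Q$ and $m\ge1$, equation (7) gives $\sigma\ge Q-2d>0$. Lemma 1 and Proposition 1 yield restoration and linearity as in Appendix 6.2. ∎
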